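\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Adaptive quadrature rules for Bayesian prediction\\ with sharp error bounds at all noise levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Nested quadrature rules with non-negative weights are constructed for Bayesian prediction with an expensive model that has $n$ outputs. The rules use $\mathcal{O}(N)$ model evaluations. For Gaussian noise and data drawn from the statistical model, their error is, with any prescribed probability, at most a constant times $r_N$ times the best $L^2$ approximation error of the model and the integrand in a given space of dimension at most $N$. Here $r_N$ is of order $N^{-1/2}$ for $n=1$, $(\log N/N)^{1/2}$ for $n=2$, and $N^{-1/n}$ for $n\geq3$. The constant does not depend on the noise level, the evidence, the prior, or the number of parameters. All three orders are optimal, including the logarithm, and no decaying factor is possible if the nodes are placed without using the data. This corrects and strengthens an inequality of van den Bos, Sanderse, and Bierbooms. For models of finite smoothness, the minimax prediction error is determined up to constants at every noise level.
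\end{abstract}

\section{Introduction}
A Bayesian prediction is the posterior expectation of a function $f=F(u)$ of the output of a model $u$. The model enters both the integrand and the likelihood, so the measure of integration is as expensive to evaluate as the integrand. For a known probability measure, a positive quadrature rule that is exact on a space $\Phi_D$ containing the constants has an error of at most twice the uniform distance from $f$ to $\Phi_D$. The subject of this article is what becomes of this Lebesgue inequality when the measure is an unknown, and possibly very concentrated, posterior.

Van den Bos, Sanderse, and Bierbooms~\cite{BSB} alternate between nearest neighbor interpolation of the likelihood and the construction of a positive rule for the interpolated posterior. Their analysis gives convergence and ends with the bound
\begin{equation}\label{eq:source}
 e_N(f)\leq 2(1+\varepsilon)\inf_{\varphi\in\Phi_D}\|f-\varphi\|_\infty
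 \quad\text{for all sufficiently large $N$},
\end{equation}
where $e_N(f)$ is the integration error. The threshold for $N$ depends on the posterior and is not quantified. Moreover, no method satisfies \eqref{eq:source} for general $f$, as is shown in Section~\ref{sec:rules}. A correct inequality has to involve the model as well.

Later work has improved the separate ingredients. Adaptive rules based on interpolants of the posterior are studied in~\cite{Llorente}, and rules that combine adaptive importance sampling with control variates in~\cite{Leluc}. For a known measure, randomization reduces the error to $N^{-1/2}$ times the best $L^2$ approximation error~\cite{MN,PS}, and $\mathcal{O}(D\log D)$ suitably drawn random nodes carry a positive exact rule~\cite{NSU}. If such estimates are applied to the numerator and denominator of Bayes' formula, the resulting constants grow as the noise level or the evidence decreases.

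The same happens in the error analysis of surrogate posteriors~\cite{MX,ST}, and the growing sensitivity of a concentrated posterior is discussed in~\cite{Sprungk}. The complexity bounds for smooth log-densities in~\cite{CS,HB} deteriorate with the inverse temperature. Laplace-based methods are robust to small noise, but their analysis assumes a unique non-degenerate mode~\cite{SSW}. Posterior means of the \emph{observed} quantity are known to be better behaved on average over the data~\cite{Chen,Verdu}. Those results concern misspecified priors, and do not say how many model evaluations a prediction needs.

The aim of this work is a Lebesgue inequality for predictions whose constant is independent of the noise level and has the best possible order in $N$. For a scalar model and $f=u$, Theorem~\ref{thm:main} states that with probability at least $1-\delta$,
\[
 e_N(u)\leq \frac{C_\delta}{\sqrt N}\inf_{\varphi\in\Phi_D}\|u-\varphi\|_{L^2(\text{prior})}
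\]
for every $N\geq D$, every prior, and every level of Gaussian noise. The probability includes the data. Neither smoothness nor identifiability is assumed. The main observation is that the evidence cancels when the error is averaged over the data. What remains is an explicit Gaussian integral, which a particular mixture of tempered surrogate posteriors keeps small. To the best of my knowledge, this inequality and the matching lower bounds are new.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:method} describes the rule. Its error is bounded in Section~\ref{sec:error}, first for fixed data and then uniformly in the noise level. Section~\ref{sec:sharp} contains the lower bounds and the minimax rates for smooth models. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Bayesian prediction}
Let the prior $q$ be any probability measure on a Borel set $\Omega\subset\R^d$. The Euclidean norm is written $|\cdot|$ and the norm of $L^2(q)$ is written $\|\cdot\|$. The model $u:\Omega\to\R^n$ satisfies $\|u\|<\infty$. The likelihood is $G(u(x))$, for a known measurable function $G:\R^n\to(0,1]$. The prediction of $f=F(u)$ and the evidence are
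\[
 \I f=\frac1Z\int f\,G(u)\dd q,\qquad Z=\int G(u)\dd q .
\]
Cost is measured by the number of evaluations of $u$. Operations on known functions, including integration and sampling, are treated as free and exact. A \emph{method} is any measurable procedure, possibly randomized, that knows $G$, evaluates $u$ at successively chosen points, and returns a number.

In the Gaussian case with data $z\in\R^n$ and noise level $\sigma>0$,
\begin{equation}\label{eq:gauss}
 G(y)=\exp\bigl(-|z-y|^2/(2\sigma^2)\bigr).
\end{equation}
A known noise covariance is reduced to this form by a linear change of the outputs. Repeated measurements are reduced to it by averaging, which only decreases $\sigma$. The data are called \emph{typical} if they are generated by the statistical model, that is,
\begin{equation}\label{eq:typical}
 z=u(X)+\sigma\xi,\qquad X\sim q\ \text{ and }\ \xi\sim\mathcal{N}(0,I_n)\ \text{ independent}.
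\end{equation}
The density of $\mathcal{N}(0,t^2I_n)$ is denoted by $\gamma_t$, and $\gamma=\gamma_1$. Up to the end of Section~\ref{sec:error}, $C$ denotes an absolute constant that may change from line to line.

\subsection{Quadrature rules and best approximation}\label{sec:rules}
A quadrature rule is an operator $f\mapsto\sum_i w_if(x_i)$. A sequence of rules is nested if each node set contains the previous one. As in~\cite{BSB}, old nodes may receive weight zero.

Let $\Phi_D\subset L^2(q)$ be any space of dimension $D$ that contains the constants, for instance a space of polynomials. Define
\[
 E_D(f)=\inf_{\varphi\in\Phi_D}\|f-\varphi\|,\qquad E_D(u)=\inf_{\varphi\in(\Phi_D)^n}\|u-\varphi\|.
\]
These quantities are at most their counterparts in the uniform norm. The factor that will replace $2(1+\varepsilon)$ in \eqref{eq:source} is a multiple of
\[
 r_N=\begin{cases}N^{-1/2}&\text{if }n=1,\\ \bigl((1+\ln N)/N\bigr)^{1/2}&\text{if }n=2,\\ N^{-1/n}&\text{if }n\geq3.\end{cases}
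\]

The error cannot be bounded in terms of $E_D(f)$ alone, even for smooth models. Take $q$ uniform on $[0,1]$ and the likelihood \eqref{eq:gauss} with $n=2$, $z=0$, and $\sigma=1$. Let
\[
 u(x)=\Bigl(x,\ \sum_{i=1}^\infty\theta_i\beta_i(x)\Bigr),\qquad f(x)=u_1(x)=x.
\]
The $\theta_i$ are independent and uniform on $(0,1)$. The $\beta_i$ are non-zero smooth functions with disjoint supports in $[3/4,1]$, scaled so that $u\in C^\infty$. We have $\I f<3/4$, because $\int(x-\frac34)G(u)\dd x\leq-\frac9{32}e^{-1/2}+\frac1{32}<0$. Therefore
\[
 \frac{\partial\,\I f}{\partial\theta_i}=-\frac{\theta_i}{Z}\int(x-\I f)\,\beta_i^2\,G(u)\dd x<0 .
\]
A method that makes finitely many evaluations misses the support of some $\beta_i$. With all other variables fixed, its answer is then correct for at most one value of $\theta_i$. By Fubini's theorem, every sequence of methods has a smooth model for which, almost surely, none of its answers is exact. The right-hand side of \eqref{eq:source}, however, is zero once $x\in\Phi_D$. The step of~\cite{BSB} that fails is the replacement of a ratio of densities by a constant inside the best approximation error.

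\section{Predictions with a tempered adaptive quadrature rule}\label{sec:method}
The rule differs from that of~\cite{BSB} in three ways. The model is approximated instead of the likelihood, the proposal distribution is a mixture over temperatures, and nodes are removed at random.

\subsection{Construction of the rule}\label{sec:construction}
Two tools are used. The first is a theorem of Dolbeault and Cohen~\cite[Theorem~1]{DC}, applied to each component of $u$. There are at most $CD$ random points, with a law independent of $u$, from whose model values one obtains $v\in(\Phi_D)^n$ such that
\begin{equation}\label{eq:DC}
 \E\|h\|^2\leq C\,E_D(u)^2,\qquad h=u-v .
\end{equation}
The second is a positive rule for a known measure. It is assembled from existing techniques in Section~\ref{sec:implicit}, and no novelty is claimed for it.

\begin{lemma}\label{lem:rule}
Let $\nu$ be a probability measure, let $V\subset L^2(\nu)$ have dimension $m$ and contain the constants, and let $N\geq1$. There is a random rule $\B$ with positive weights and at most $N+2m$ nodes that is almost surely exact on $V$ and satisfies, for every $g\in L^1(\nu)$,
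\[
 \E\,\B|g|\leq4\int|g|\dd\nu,\qquad \E\Bigl|\B g-\int g\dd\nu\Bigr|^2\leq\frac{20}{N}\int g^2\dd\nu .
\]
\end{lemma}

Fix integers $N\geq D$ and $k\geq0$. The parameter $k$ sets the confidence level. The rule $\A_N$ is built in four steps.
\begin{enumerate}
\item \emph{Surrogate.} Compute $v$ as in \eqref{eq:DC}.
\item \emph{Safeguard against very small noise.} This step is carried out only if the likelihood is Gaussian and $k\geq1$. Let $M$ be the largest value of $|h|$ at $k$ independent points from $q$. With an independent $\xi'\sim\mathcal{N}(0,I_n)$, put
\[
 \tau=\max\{\sigma,\,k\,r_NM\},\qquad z'=z+\sqrt{\tau^2-\sigma^2}\,\xi' .
\]
In the next two steps, $G$ is the function \eqref{eq:gauss} with $(z',\tau)$ in place of $(z,\sigma)$.
\item \emph{Proposal.} With $J=\lfloor n^{-1}\log_2N\rfloor$, define
\begin{equation}\label{eq:proposal}
 H=\sum_{j=0}^J4^{-j}\,G(v)^{4^{-j}},\qquad \psi=\frac12+\frac{H}{2\int H\dd q}.
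\end{equation}
Apply Lemma~\ref{lem:rule} to $\nu=\psi q$, with $V$ spanned by $1$ and the functions $\varphi\,G(v)/\psi$ for $\varphi\in\Phi_D$.
\item \emph{Weights.} Evaluate $u$ at the nodes of $\B$ and set
\[
 \A_Nf=\frac{\B\bigl(f\,G(u)/\psi\bigr)}{\B\bigl(G(u)/\psi\bigr)} .
\]
\end{enumerate}

The weights of $\A_N$ are positive, sum to one, and do not depend on $F$. A nested sequence is obtained by taking $N=2^i$ with spaces of dimension $D_i\leq2^i$, keeping all earlier nodes, and reusing the $k$ points of Step~2. The total number of evaluations up to level $N$ is then at most $CN+k$.

Mixture proposals with control variates are due to Owen and Zhou~\cite{OZ}, and surrogate-based proposals are analyzed in~\cite{AP}. Adding noise to the data so that they match an inflated likelihood is the device of noisy approximate Bayesian computation~\cite{FP}.

The analysis uses only three properties of the functional $\Res g=\B(g/\psi)-\int g\dd q$. Conditionally on the data and on Steps~1 and~2, Lemma~\ref{lem:rule} gives
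\begin{align}
 \Res\bigl(\varphi\,G(v)\bigr)&=0\quad\text{for all }\varphi\in\Phi_D,\label{eq:R0}\\
 \E|\Res g|&\leq5\int|g|\dd q,\label{eq:R1}\\
 \E|\Res g|^2&\leq\frac{20}N\int\frac{g^2}{\psi}\dd q.\label{eq:R2}
\end{align}

\subsection{Randomized implicit quadrature rule}\label{sec:implicit}
To prove Lemma~\ref{lem:rule}, a large sample is first made exact by the regression weights of the control variate method~\cite{PS}. Its nodes are then removed along null vectors of the Vandermonde matrix, as in the implicit quadrature rule~\cite{BSBB}, with the null vectors chosen by Bansal's sub-isotropic rounding~\cite{Bansal}.

Let $\phi$ be the vector formed by an orthonormal basis of the mean-zero functions in $V$. Draw $y_1,\dots,y_K$ independently from $\nu$, and let $\bar\phi$ and $\Sigma$ be the mean and covariance of $\phi$ under the empirical measure. The weights
\[
 w_i=K^{-1}\bigl(1-\bar\phi^{\mathsf T}\Sigma^{-1}(\phi(y_i)-\bar\phi)\bigr)
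\]
are exact on $V$. As $K\to\infty$, we have $\Sigma\to I$, $|\bar\phi|=\mathcal{O}(K^{-1/2})$, and $\max_i|\phi(y_i)|=o(K^{1/2})$, all in probability. So there is a least $K\geq2N$ for which $\max_i|Kw_i-1|\leq N^{-1/2}$ holds with probability at least $1/2$. Condition on this event, which at most doubles the expectation of a non-negative variable. Then $0\leq w_i\leq2/K\leq1/N$, and comparison with equal weights gives
\begin{equation}\label{eq:stage1}
 \E\sum_iw_i|g(y_i)|\leq4\int|g|\dd\nu,\qquad
 \E\Bigl|\sum_iw_ig(y_i)-\int g\dd\nu\Bigr|^2\leq2\Bigl(\frac1{\sqrt K}+\frac1{\sqrt N}\Bigr)^2\int g^2\dd\nu .
\end{equation}

The removal uses the following result of Bansal and Garg; see~\cite[Theorem~2.5]{Bansal} with $\eta=3$ and $a=1/6$. If a subspace $W\subset\R^l$ has dimension at most $l/2$, there is a non-zero positive semidefinite matrix $U$ that vanishes on $W$ and satisfies $U\preceq3\diag(U)$.

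Call an index active if $0<w_i<1/N$. While at least $2m$ indices are active, apply this result with $W$ the restriction of $V$ to the active nodes. Write $U=\sum_j\lambda_jc_jc_j^{\mathsf T}$ with $\lambda_j>0$ and non-zero $c_j\perp W$. Let $[\alpha_j^-,\alpha_j^+]$ be the interval of all $\alpha$ with $w+\alpha c_j\in[0,1/N]^K$, so that $\alpha_j^-<0<\alpha_j^+$. Choose $j$ with probability proportional to $\lambda_j/|\alpha_j^-\alpha_j^+|$. Then choose $\alpha\in\{\alpha_j^-,\alpha_j^+\}$ with mean zero, and replace $w$ by $w+\alpha c_j$.

Each step preserves exactness and deactivates an index. Given $j$, the variance of $\alpha$ is $|\alpha_j^-\alpha_j^+|$, so the step has mean zero and covariance proportional to $U$. Let $w^*$ be the final weights. Conditionally on the sample, $\E w^*$ is the initial vector $w$, and orthogonality of martingale increments yields
\[
 \Var\Bigl(\sum_iw_i^*g(y_i)\Bigr)\leq3\sum_ig(y_i)^2\Var(w_i^*)\leq\frac3N\sum_iw_i\,g(y_i)^2 .
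\]
Together with \eqref{eq:stage1}, this gives both inequalities of the lemma, with $20=8+12$. At the end fewer than $2m$ indices are active and at most $N$ weights equal $1/N$. All other weights are zero. \qed

\section{Error analysis}\label{sec:error}
The error is $e_N(f)=|\I f-\A_Nf|$, where $\I$ always refers to the original data and noise level. Two bounds are proved. The first concerns the setting of~\cite{BSB}, in which the posterior is fixed.

\begin{theorem}\label{thm:fixed}
Let $k=0$ and let $f=F(u)$ be bounded, with $\osc(f)=\sup f-\inf f$. For every $G$ and every $N\geq D$,
\[
 \bigl(\E\,e_N(f)^2\bigr)^{1/2}\leq\frac{C}{Z\sqrt N}\Bigl(E_D(f)+\osc(f)\min\{1,\ \Lip(G)\,E_D(u)\}\Bigr),
\]
where the minimum is read as $1$ if $G$ is not Lipschitz.
\end{theorem}

The second is the main result. It removes both the evidence and the factor $\Lip(G)$, which is of order $1/\sigma$ in the Gaussian case.

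\begin{theorem}\label{thm:main}
Let the likelihood be Gaussian and the data typical, and let $f=F(u)$ with $F:\R^n\to\R$ Lipschitz with constant $L$. For every prior, every $\sigma>0$, every $N\geq D$, and every $k\geq1$,
\begin{equation}\label{eq:main}
 \Prob\Bigl[e_N(f)>7k^{5/2}\,r_N\bigl(E_D(f)+L\sqrt n\,E_D(u)\bigr)\Bigr]\leq\frac Ck .
\end{equation}
The probability is over the data and the rule, and $C$ is an absolute constant.
\end{theorem}

Confidence $1-\delta$ is obtained with $k=\lceil C/\delta\rceil$. Some restriction on the data is necessary. The zero model cannot be distinguished from the indicator function of a tiny unknown set, and $E_D(u)$ is almost zero for both. Yet their predictions are $0$ and almost $1$ when $z$ is large enough.

Theorem~\ref{thm:fixed} is proved in Section~\ref{sec:fixed}. The proof of Theorem~\ref{thm:main} occupies Sections~\ref{sec:average} to~\ref{sec:finish}.

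\subsection{Decay of the error for fixed data}\label{sec:fixed}
The definition of $\A_N$ gives
\[
 Z\,(\A_Nf-\I f)=\Res\bigl((f-\I f)G(u)\bigr)-(\A_Nf-\I f)\,\Res\bigl(G(u)\bigr).
\]
Let $\varphi$ be the best approximation of $f$ in $\Phi_D$, and put $g=G(u)-G(v)$. By \eqref{eq:R0},
\[
 \Res\bigl(G(u)\bigr)=\Res g,\qquad \Res\bigl((f-\I f)G(u)\bigr)=\Res\bigl((f-\I f)g+(f-\varphi)G(v)\bigr).
\]
Positivity of the weights implies $|\A_Nf-\I f|\leq\osc(f)$. Since $\psi\geq1/2$ and $G\leq1$, inequality \eqref{eq:R2} shows that
\[
 Z\bigl(\E\,e_N(f)^2\bigr)^{1/2}\leq\sqrt{40/N}\,\Bigl(E_D(f)+2\osc(f)\bigl(\E\|g\|^2\bigr)^{1/2}\Bigr).
\]
Theorem~\ref{thm:fixed} follows from $|g|\leq\min\{1,\Lip(G)|h|\}$ and \eqref{eq:DC}. \qed

In particular, take a bounded scalar model, $f=u$, and a Lipschitz likelihood. The Borel--Cantelli lemma shows that along $N=2^i$, almost surely, $e_N(u)\leq\varepsilon E_D(u)$ eventually for every $\varepsilon>0$. For the predictive mean, \eqref{eq:source} thus holds with $\varepsilon$ in place of $2(1+\varepsilon)$. This remains true for fixed $k\geq1$, because the probabilities $\Prob[\tau>\sigma]\leq Ck^3r_N^2E_D(u)^2/\sigma^2$ are summable along this sequence.

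\subsection{Averaging over the data}\label{sec:average}
In this subsection and the next, expectations are conditional on $v$ and $M$. These determine $\tau$ and are independent of $(X,\xi)$. Hence $z'$ is typical at noise level $\tau$. Define
\[
 p(y)=\int\gamma_\tau(y-u)\dd q,\qquad B(y)=\int\bigl(f-F(y)\bigr)\gamma_\tau(y-u)\dd q ,
\]
so that $p$ is the density of $z'$. Let $\B_y$, $\psi_y$, and $\Res_y$ be the objects built in Step~3 when $z'=y$. Let $\hat p(y)$ and $\hat B(y)$ be the approximations of the two integrals by $g\mapsto\B_y(g/\psi_y)$. If $\I'$ denotes the prediction for $(z',\tau)$, then
\[
 \I'f=F(z')+\frac{B(z')}{p(z')},\qquad \A_Nf=F(z')+\frac{\hat B(z')}{\hat p(z')} .
\]
Put $R_p=|\hat p-p|/p$ and $R_B=|\hat B-B|/p$, both evaluated at $z'$. Subtracting the two formulas gives
\begin{equation}\label{eq:ratio}
 |\A_Nf-\I'f|\leq2R_B+2R_p\,|\I'f-F(z')|\qquad\text{if }R_p\leq\tfrac12 .
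\end{equation}
Predictions are conditional expectations of $F(u(X))$, so Jensen's inequality gives
\begin{equation}\label{eq:jensen}
 \E|\I'f-F(z')|^2\leq nL^2\tau^2,\qquad\E|\I f-F(z)|^2\leq nL^2\sigma^2 .
\end{equation}

The denominator of $R_p$ and $R_B$ cancels against the density of $z'$:
\[
 \E R_p=\int\E|\hat p(y)-p(y)|\dd y,\qquad\E R_B=\int\E|\hat B(y)-B(y)|\dd y .
\]
The normalizing constant of the proposal can be removed as well. Suppose that $\chi$ is a positive probability density on $\R^n$ such that
\begin{equation}\label{eq:dominate}
 \psi_y\geq\frac{\chi(y-v)}{2\kappa(y)},\qquad\kappa(y)=\int\chi(y-v)\dd q .
\end{equation}
For any jointly measurable family $g_y$, inequality \eqref{eq:R2} bounds $(\E|\Res_yg_y|)^2$ by $40N^{-1}\kappa(y)\int g_y^2/\chi(y-v)\dd q$. Since $\int\kappa(y)\dd y=1$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:average}
 \int\E|\Res_yg_y|\dd y\leq\Bigl(\frac{40}N\iint\frac{g_y(x)^2}{\chi(y-v(x))}\dd y\dd q(x)\Bigr)^{1/2}.
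\end{equation}
The inner integral can be estimated separately for each $x$, without reference to the prior.

\subsection{The tempered proposal distribution}\label{sec:tempered}
Rescale the outputs so that $\tau=1$. The proposal \eqref{eq:proposal} satisfies \eqref{eq:dominate} with
\[
 \chi=\frac1S\sum_{j=0}^J2^{j(n-2)}\gamma_{2^j},\qquad S=\sum_{j=0}^J2^{j(n-2)} .
\]
The sum $S$ is at most $2$ for $n=1$, equals $J+1$ for $n=2$, and is at most $2N^{1-2/n}$ for $n\geq3$. This is the origin of the three cases in $r_N$. In each of them,
\begin{equation}\label{eq:S}
 S/N\leq2r_N^2,\qquad2^{-J}\leq2N^{-1/n}\leq2r_N .
\end{equation}

For a vector $h\in\R^n$, let $\Delta_h(w)=\gamma(w-h)\one_{\{|h|\leq2^J\}}-\gamma(w)$. The central estimate is
\begin{equation}\label{eq:key}
 \int\Bigl(1+\frac{|w-h|^2}n\Bigr)\frac{\Delta_h(w)^2}{\chi(w)}\dd w\leq CS|h|^2 .
\end{equation}

Assume first that $0<|h|\leq1$. Let $Y\sim\mathcal{N}(0,I_n)$ and $T=h\cdot Y-|h|^2/2$. Since $\chi\geq\gamma/S$, the integral is at most $S\,\E[(1+|Y-h|^2/n)(e^T-1)^2]$. The first factor in the expectation has second moment at most $C$. For the second factor, use $|e^T-1|\leq|T|e^{|T|}$ and $|T|\leq|h|(1+|Y_h|)$, where $Y_h=h\cdot Y/|h|$ is a scalar standard normal variable. This gives $\E(e^T-1)^4\leq C|h|^4$, and \eqref{eq:key} follows by Cauchy--Schwarz.

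Now assume that $|h|>1$. Then $\Delta_h(w)^2\leq\gamma(w)^2+\gamma(w-h)^2\one_{\{|h|\leq2^J\}}$. The first term contributes at most $S(2+|h|^2/n)\leq3S|h|^2$. For the second term, observe that
\begin{equation}\label{eq:shift}
 \gamma(w-h)\leq e\,t^n\gamma_t(w)\qquad\text{if }t\geq\max\{2,|h|\},
\end{equation}
because $|w|^2/(2t^2)\leq|w-h|^2/4+1$. If $|h|\leq2^J$, choose $t=2^j$ with $1\leq j\leq J$ and $t/2<|h|\leq t$. As $\chi\geq t^{n-2}\gamma_t/S$, we obtain $\gamma(w-h)/\chi(w)\leq eSt^2\leq4eS|h|^2$. The second term therefore contributes at most $8eS|h|^2$, which proves \eqref{eq:key}.

Return to $h=u-v$. By \eqref{eq:R0}, $\hat p(y)-p(y)$ is the value of $\Res_y$ at
\begin{equation}\label{eq:split}
 \gamma(y-u)-\gamma(y-v)=\Delta_h(y-v)+\gamma(y-u)\one_{\{|h|>2^J\}} .
\end{equation}
Apply \eqref{eq:average} and \eqref{eq:key} to the first term, and \eqref{eq:R1} to the second. With Markov's inequality and \eqref{eq:S}, this gives
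\[
 \E R_p\leq C\sqrt{S/N}\,\|h\|+5\,q(|h|>2^J)\leq Cr_N\|h\| .
\]
One may also use this argument only on the set $\{|h|\leq M\}$, and apply \eqref{eq:R1} to the left-hand side of \eqref{eq:split} on its complement. The result is $\E R_p\leq Cr_NM+10\,q(|h|>M)$.

For the numerator, let $\varphi$ be the best approximation of $f$. Since $\varphi-F(y)\in\Phi_D$, property \eqref{eq:R0} gives
\[
 \hat B(y)-B(y)=\Res_y\Bigl[\bigl(f-F(y)\bigr)\bigl(\gamma(y-u)-\gamma(y-v)\bigr)\Bigr]+\Res_y\bigl[(f-\varphi)\gamma(y-v)\bigr].
\]
With $w=y-v$, we have $|f-F(y)|\leq L|w-h|$. Split the first term according to \eqref{eq:split}. As before, it contributes at most
\[
 CL\sqrt{nS/N}\,\|h\|+5L\sqrt n\,q(|h|>2^J)
\]
to $\E R_B$. The second term contributes at most $\sqrt{40S/N}\,E_D(f)$, by \eqref{eq:average} and $\int\gamma^2/\chi\leq S$.

The rescaling replaced $h$, $M$, and $L$ by $h/\tau$, $M/\tau$, and $L\tau$. In the original units, the three estimates are
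\begin{equation}\label{eq:three}
\begin{gathered}
 \E R_B\leq Cr_N\bigl(E_D(f)+L\sqrt n\,\|h\|\bigr),\qquad \tau\,\E R_p\leq Cr_N\|h\|,\\
 \E R_p\leq Cr_NM/\tau+10\,q(|h|>M).
\end{gathered}
\end{equation}

\subsection{Uniformity in the noise level}\label{sec:finish}
Now take expectations over $v$ and $M$ as well, and write $\mathcal{E}=E_D(f)+L\sqrt n\,E_D(u)$. A new point from $q$ is exchangeable with the $k$ points of Step~2, so $\E\,q(|h|>M)\leq1/(k+1)$. The definition of $\tau$ gives $r_NM/\tau\leq1/k$. By \eqref{eq:three} and \eqref{eq:DC},
\[
 \E R_p\leq C/k,\qquad\E R_B\leq Cr_N\mathcal{E},\qquad\E[\tau R_p]\leq Cr_NE_D(u),\qquad\E M^2\leq Ck\,E_D(u)^2 .
\]
Apply Markov's inequality to these bounds and, conditionally on $v$ and $M$, to \eqref{eq:jensen} and $\E|z-z'|^2\leq n\tau^2$. Outside an event of probability $C/k$, all of the following hold:
\begin{gather*}
 R_p\leq\tfrac12,\qquad R_B\leq kr_N\mathcal{E},\qquad\tau R_p\leq kr_NE_D(u),\qquad M\leq kE_D(u),\\
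 \max\bigl\{|\I'f-F(z')|,\ |F(z')-F(z)|,\ |F(z)-\I f|\bigr\}\leq L\tau\sqrt{kn}.
\end{gather*}
Then \eqref{eq:ratio} gives $|\A_Nf-\I'f|\leq4k^{3/2}r_N\mathcal{E}$. If $\tau=\sigma$, then $\I'f=\I f$. Otherwise $\tau=kr_NM\leq k^2r_NE_D(u)$, and hence
\[
 |\I'f-\I f|\leq3L\tau\sqrt{kn}\leq3k^{5/2}r_N\mathcal{E}.
\]
Adding the two bounds proves Theorem~\ref{thm:main}. \qed

\section{Sharpness of the error bounds}\label{sec:sharp}
In this section $q$ is uniform on $[0,1]^d$, the likelihood is Gaussian, and the data are typical. The target is $\I u_1$, the prediction of the first output. The lower bounds apply to all methods, whether or not they are quadrature rules. Constants may now depend on $n$ and $d$.

\begin{theorem}\label{thm:lower}
Let $\Phi_D$ contain the affine functions, and assume $d\geq2$ if $n=2$. There is $c=c(n,d)>0$ with the following property. For every $\sigma>0$ and every method that returns $\hat m$ after at most $N\geq1$ evaluations, there is a bounded model $u$ such that
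\[
 \Prob\bigl[|\hat m-\I u_1|>c\,r_NE_D(u)\bigr]\geq c .
\]
If the evaluation points are chosen without using $z$, the same holds with $r_N$ replaced by $1$.
\end{theorem}

Thus the order $r_N$ in \eqref{eq:main} cannot be improved. The last assertion addresses the comparison with prior-based rules raised in~\cite{BSB}: the whole factor $r_N$ depends on adapting the nodes to the data.

For smooth models the dependence on $\sigma$ can be determined completely. For an integer $s\geq1$, let $\mathcal{U}_s$ consist of all $u\in C^s([0,1]^d;\R^n)$ whose partial derivatives of order at most $s$ are bounded by one. Let $e^*(N,\sigma,\delta)$ be the infimum of all $t$ for which some method with at most $N$ evaluations satisfies $\Prob[|\hat m-\I u_1|>t]\leq\delta$ for every $u\in\mathcal{U}_s$.

\begin{theorem}\label{thm:smooth}
There is $\delta_0(n,d)>0$ such that for $0<\delta\leq\delta_0$, $N\geq8$, and $\sigma>0$,
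\begin{equation}\label{eq:minimax}
 e^*(N,\sigma,\delta)\asymp\min\Bigl\{\sigma,\ \frac{\epsilon}{\sqrt N}\max\{1,\epsilon/\sigma\}^{n/2-1}\Bigr\},\qquad\epsilon=N^{-s/d},
\end{equation}
with constants that depend only on $n$, $d$, $s$, and $\delta$. In particular,
\[
 \sup_{\sigma>0}e^*(N,\sigma,\delta)\asymp N^{-s/d-1/\max\{n,2\}} .
\]
\end{theorem}

All lower bounds are derived from one lemma, proved in Section~\ref{sec:signs}. The models are constructed for $\sigma=1$. Multiplying the model and the data by $\sigma$ transfers them to any other noise level.

\subsection{Models with hidden signs}\label{sec:signs}
Bakhvalov's lower bound for integration~\cite{Bakhvalov} hides random signs in cells that the method does not visit. Here each cell also carries a label in the output space, and the data select the label that matters.

Let $\Lambda\subset\mathbb{Z}^n$ be a set of $P$ labels, let $\mu=Pq$, and let $\mathbf{e}_1$ be the first unit vector. Consider a random model
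\[
 u=\bar u+\mathbf{e}_1\sum_i\theta_i\beta_i .
\]
The function $\bar u$, finitely many disjoint cells $Q_i$, and functions $\beta_i:\Omega\to[0,1]$ form a random configuration with finitely many possible values. On $Q_i$, the function $\bar u$ equals a constant in $\Lambda$, called the label of $Q_i$. Each $\beta_i$ vanishes outside $Q_i$, and its value at a uniform point of $Q_i$ has the law of one fixed random variable $\beta$. Given the configuration, the $\theta_i$ are independent uniform signs.

\begin{lemma}\label{lem:signs}
Let $\sigma=1$ and $c_0,t>0$. Suppose that the random model and a method satisfy the following conditions.
\begin{enumerate}
\item[(i)] In every realization, $\mu(u=a)\geq c_0$ for all $a\in\Lambda$.
\item[(ii)] Fix any $\zeta$ with $|\zeta|\leq1$ and run the method with $z=a+\zeta$, where $a$ is independent and uniform on $\Lambda$. With probability at least $c_0$, the unvisited cells with label $a$ satisfy $\sum\mu(Q_i)^2\geq t^2$.
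\end{enumerate}
Then, for typical data, $\Prob[|\hat m-\I u_1|\geq c\,t\,\E\beta]\geq c$, where $c=c(n,c_0)>0$ and the probability includes the model.
\end{lemma}

\begin{proof}
Run the method as in (ii), and put $\Gamma=\int e^{-|\bar u-a|}\dd\mu$. Averaging over $a$ gives $\E\Gamma\leq C_n$, where $C_n=\sup_y\sum_{a\in\mathbb{Z}^n}e^{-|y-a|}$. So with probability at least $c_0/2$, the event in (ii) occurs and $\Gamma\leq2C_n/c_0$. On this event, condition on $a$, the configuration, the run of the method, and all signs except those of the unvisited cells with label $a$. Then $\hat m$ is fixed, and the remaining signs are still independent and uniform. Let $Y=\sum\theta_i\mu(Q_i)$, summed over these cells.

The two integrals in Bayes' formula are affine functions of $Y$:
\[
 Z(Y)=\int G(u)\dd\mu=Z_0+Z_1Y,\qquad B(Y)=\int(u_1-a_1)G(u)\dd\mu=B_0+B_1Y,
\]
with slopes
\[
 Z_1=e^{-|\zeta|^2/2}\,\E\bigl[e^{-\beta^2/2}\sinh(\beta\zeta_1)\bigr],\qquad
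 B_1=e^{-|\zeta|^2/2}\,\E\bigl[\beta e^{-\beta^2/2}\cosh(\beta\zeta_1)\bigr].
\]
Hence $B_1\geq e^{-1}\E\beta$ and $|Z_1|\leq|\zeta|B_1$. For every choice of signs, (i) gives $Z(Y)\geq c_0e^{-1/2}$, while $|u-\bar u|\leq1$ gives $Z(Y)+|B(Y)|\leq C\Gamma$. The prediction is $m(Y)=a_1+B(Y)/Z(Y)$, and
\[
 m(Y)-m(-Y)=\frac{2Y}{Z(Y)}\Bigl(B_1-Z_1\frac{B(-Y)}{Z(-Y)}\Bigr).
\]
It follows that there are $c_1,c_2\in(0,1]$, depending only on $n$ and $c_0$, such that $|m(Y)-m(-Y)|\geq c_1|Y|\,\E\beta$ whenever $|\zeta|\leq c_2$.

Since $\E Y^2\geq t^2$ and $\E Y^4\leq3(\E Y^2)^2$, the Paley--Zygmund inequality gives $\Prob[|Y|\geq t/2]\geq3/16$. By the symmetry of $Y$, the error is at least $c_1t\,\E\beta/4$ with conditional probability at least $3/32$. The unconditional probability is thus at least $3c_0/64$, for every $|\zeta|\leq c_2$. Finally, by (i), the density of typical data is at least $c_0P^{-1}\sum_{a\in\Lambda}\gamma(z-a)$ in every realization. Integrating over $|\zeta|\leq c_2$ completes the proof.
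\end{proof}

\subsection{One output, or at least three}\label{sec:onescale}
Let $1\leq P\leq N$ and $0<\lambda\leq1$, and let $\Lambda$ consist of $P$ lattice points closest to the origin. Put $R=\lceil4N/P\rceil$, so that $4N\leq RP\leq5N$. Divide $\Omega$ into $\ell^d$ equal cubes, where $\ell=\lceil(10N)^{1/d}\rceil$, and select two disjoint groups of $RP$ cubes. In each group, give every label to exactly $R$ cubes. In the second group this assignment is uniformly random.

Fix smooth functions $\omega_1,\omega_2:[0,1]^d\to[0,1]$. The first vanishes near the boundary and equals one on $[\frac14,\frac34]^d$. The second is non-zero and supported in $[\frac14,\frac34]^d$. On a cube with label $a$, let $\bar u=a\,\omega_1$ in local coordinates, and let $\bar u=0$ on unlabeled cubes. The cells are the copies of $[\frac14,\frac34]^d$ in the second group, with $\beta_i=\lambda\omega_2$ in local coordinates.

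The first group gives $\mu(u=a)\geq RP(2\ell)^{-d}\geq c$, which is (i). For (ii), grant the method the label of every cube that it visits. A newly visited cube of the second group has label $a$ with conditional probability at most $R/(RP-N)\leq R/(3N)$. The expected number of such cubes found is therefore at most $R/3$. With probability at least $1/3$, at least $R/2$ of them remain unvisited. So (ii) holds with $t^2=\frac12RP^2(2\ell)^{-2d}\geq cP/N$. By Lemma~\ref{lem:signs},
\begin{equation}\label{eq:onescale}
 \Prob\bigl[|\hat m-\I u_1|\geq c\lambda\sqrt{P/N}\bigr]\geq c,
 \qquad\text{while}\qquad\|u\|_\infty\leq A:=\lambda+C(P-1)^{1/n}.
\end{equation}
Take $\lambda=1$ and note that $E_D(u)\leq A$. The choice $P=1$ gives the factor $N^{-1/2}$, and $P=N$ gives $N^{-1/n}$. Fixing a suitable realization of the model proves the first assertion of Theorem~\ref{thm:lower} for $n\neq2$, and also for $n=2$ and $N<32$.

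\subsection{Two outputs}
The logarithm is obtained by hiding signs at about $\log N$ scales at once. Let $N\geq32$ and $\ell=\lfloor\frac15\log_2N\rfloor$. Choose a power of four $T$ with $4N\leq T\ell\leq16N$. Then $T\geq16^\ell$.

Take $\Lambda=\{0,\dots,2^\ell-1\}^2$, and for $b\in\Lambda$ let $\Omega_b=\{x:2^\ell(x_1,x_2)\in b+[0,1)^2\}$. Each $\Omega_b$ has $\mu$-measure one. For labels $a\neq b$, let $j(a,b)$ be the least $j$ such that $a$ and $b$ lie in the same dyadic block of side $2^j$. For fixed $a$ and $1\leq j\leq\ell$, there are $\frac34\,4^j$ labels $b$ with $j(a,b)=j$, and all of them satisfy $|a-b|\leq2^{j+1}$.

Reserve one half of each $\Omega_b$. For $j=1,\dots,\ell$, divide the other half into $T4^{-j}$ strips of level $j$, each of $\mu$-measure $4^j/(2T)$, so that the partitions are nested. Independently for all strips, draw a sign and at most one mark. A strip of level $j$ in $\Omega_b$ receives the mark $a$ with probability $16^{-j}$, for each $a$ with $j(a,b)=j$. It is thus marked with probability $\frac34\,4^{-j}$, and these probabilities sum over $j$ to at most $\frac14$.

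The cells are the maximal marked strips, labeled by their marks, with $\beta_i=\one_{Q_i}$. On the rest of $\Omega_b$, put $\bar u=b$. The reserved halves give (i). Comparison with the affine map $x\mapsto2^\ell(x_1,x_2)$ gives
\begin{equation}\label{eq:energy}
 \E\,E_D(u)^2\leq C\Bigl(1+\sum_{j=1}^\ell4^{-j}4^j\Bigr)\leq C\ell .
\end{equation}

To verify (ii), fix $a$ and $\zeta$. Call the strips of level $j(a,b)$ in $\Omega_b$, for $b\neq a$, candidates. They are disjoint and there are $\frac34T\ell$ of them. For a candidate $Q$ of level $j$, put
\[
 W_Q=4T^2\mu(Q)^2\,\one_{\{Q\text{ has mark }a\}}=16^j\,\one_{\{Q\text{ has mark }a\}} .
\]
These variables are independent, have mean one, and are at most $T$. Their sum $W$ therefore satisfies $\E W^2\leq(\E W)^2+T\,\E W\leq2T^2\ell^2$.

Let $W'$ be the same sum, restricted to unvisited candidates that lie in no larger marked strip. The second restriction removes at most a quarter of $\E W$. The mark of $Q$ affects the model only on $Q$, so the event that $Q$ is visited is independent of $W_Q$. Each evaluation visits at most one candidate, so the first restriction removes at most $N$ in expectation. Hence
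\[
 \E W'\geq\tfrac9{16}T\ell-N\geq\tfrac14T\ell .
\]
As $0\leq W'\leq W$, the Paley--Zygmund inequality gives $\Prob[W'\geq T\ell/8]\geq1/128$. This is (ii), with $t^2=\ell/(32T)\geq\ell^2/(512N)$.

By Lemma~\ref{lem:signs}, the error is at least $c\,\ell/\sqrt N$ with probability at least $c$. By \eqref{eq:energy} and Markov's inequality, $E_D(u)\leq C\sqrt\ell$ outside an event of probability $c/2$. So with probability at least $c/2$, the error exceeds a constant times $\sqrt{\ell/N}\,E_D(u)$. Since $\sqrt{\ell/N}\asymp r_N$, fixing a realization proves the first assertion of Theorem~\ref{thm:lower} for $n=2$.

\subsection{Nodes that do not depend on the data}
Let $P=2N$, $\Lambda=\{0,\dots,P-1\}\,\mathbf{e}_1$, and $\bar u(x)=\lfloor Px_1\rfloor\,\mathbf{e}_1$. One half of each set $\{\bar u=a\}$ is a cell, with $\beta_i=\one_{Q_i}$. Then (i) holds and $E_D(u)\leq2$. If the evaluation points do not depend on $z$, they are independent of $a$. The cell with label $a$ is then unvisited with probability at least $1/2$, so (ii) holds with $t=1/2$. Lemma~\ref{lem:signs} gives an error of order one, which completes the proof of Theorem~\ref{thm:lower}. \qed

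\subsection{Smooth models}
Constants may now also depend on $s$. For the lower bound in Theorem~\ref{thm:smooth}, note that the derivatives of order at most $s$ of the model in Section~\ref{sec:onescale} are bounded by $CAN^{s/d}$. Thus $\sigma u\in\mathcal{U}_s$ whenever $A\leq A_0:=\epsilon/(C\sigma)$. If $A_0\leq1$, take $P=1$ and $\lambda=A_0$. Otherwise take $\lambda=1$ and the largest $P\leq N$ with $A\leq A_0$, which satisfies $P\geq c\min\{N,A_0^n\}$. In both cases the error $c\sigma\lambda\sqrt{P/N}$ given by \eqref{eq:onescale} is at least a constant times the right-hand side of \eqref{eq:minimax}.

The upper bound holds for $f=F(u)$ with any given $1$-Lipschitz function $F$. Piecewise polynomial interpolation at no more than $N$ grid points gives $v$ with $\|u-v\|_\infty\leq C\epsilon$. Rescale so that $\sigma=1$. Then $|h|\leq\eta$ everywhere, where $\eta$ is the value of $C\epsilon/\sigma$ in the original units. Omit Step~2. In Step~3, replace $\Phi_D$ by the span of $1$ and $F(v)$, and replace $H$ by $\chi(z-v)$, where
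\[
 \chi=\tfrac12(\gamma+\gamma_t),\qquad t=\max\{2,\eta\}.
\]
This takes at most $2N+6$ evaluations. That suffices, since multiplying $N$ by a constant changes \eqref{eq:minimax} by a bounded factor.

By \eqref{eq:R0}, $\hat p(y)-p(y)$ and $\hat B(y)-B(y)$ are the values of $\Res_y$ at
\[
 \gamma(y-u)-\gamma(y-v)\qquad\text{and}\qquad\bigl(F(u)-F(y)\bigr)\gamma(y-u)-\bigl(F(v)-F(y)\bigr)\gamma(y-v).
\]
Put $w=y-v$. Where $|h|\leq1$, both functions are bounded in absolute value by
\[
 (1+|w-h|)\,|\gamma(w-h)-\gamma(w)|+|h|\,\gamma(w).
\]
The inner integral in \eqref{eq:average} is then at most $C|h|^2$, by the first case in the proof of \eqref{eq:key}. Where $|h|>1$, both are bounded by $(1+|w-h|)\gamma(w-h)+(1+|w|)\gamma(w)$. The inner integral is then at most $C\eta^n$, by \eqref{eq:shift}. Consequently,
\[
 \E R_p+\E R_B\leq C\vartheta,\qquad\vartheta=N^{-1/2}\,\eta\,\max\{1,\eta\}^{n/2-1}.
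\]
If $C\vartheta\leq\delta/4$, then $\Prob[R_p>1/2]\leq\delta/2$. In that case \eqref{eq:ratio}, \eqref{eq:jensen}, and Markov's inequality bound the error by $C_\delta\vartheta$ with probability at least $1-\delta$. If $C\vartheta>\delta/4$, return $F(z)$ instead. By \eqref{eq:jensen}, its error is at most $\sqrt{n/\delta}$ with the same probability. In the original units the error is at most $C_\delta\,\sigma\min\{1,\vartheta\}$ in both cases, which proves \eqref{eq:minimax}.

The right-hand side of \eqref{eq:minimax} is largest at $\sigma=\epsilon$ if $n\leq2$, and at $\sigma=\epsilon N^{-1/n}$ if $n\geq3$. This gives the last assertion of Theorem~\ref{thm:smooth}. \qed

For $n\neq2$, the unmodified rule of Section~\ref{sec:construction} attains this worst-case order without knowledge of $s$. It suffices to take $D=N$ and the first $D$ monomials in graded order, for which Jackson's theorem gives $E_D(u)\leq CD^{-s/d}$.

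\section{Conclusions}\label{sec:concl}
The error of a Bayesian prediction cannot be controlled by the approximability of the integrand alone. Once the approximability of the model is included, nested rules with non-negative weights satisfy a Lebesgue inequality whose constant tends to zero. For Gaussian noise and typical data, this constant is independent of the noise level, and its optimal order $r_N$ is determined by the number of outputs. Reaching that order requires nodes that depend on the data.

Several questions remain. The dependence of \eqref{eq:main} on the confidence level has not been optimized, and uniformity in the noise level has been proved only for Gaussian noise. Furthermore, only model evaluations have been counted. Sampling and integrating the tempered surrogate posterior may be costly, and no numerical experiments are reported here.

\end{document}
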